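# Optimal Selective Sampling for Learning to Rank over Restricted Classes of Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon, Begleiter and Ezra showed that $O(n\,\mathrm{poly}(\log n,\varepsilon^{-1}))$ adaptively chosen preferences suffice to rank $n$ items within a factor $1+\varepsilon$ of the best permutation in a class $\mathcal F$. The estimator behind their result can require $\Omega(n/\varepsilon^2)$ queries even when $\mathcal F$ has VC dimension one. We show that the $\varepsilon^{-2}$ term need only scale with the complexity of $\mathcal F$. Costs and query counts are in expectation, and computation is not charged.

1. If $\mathcal F$ has VC dimension $d$, then $O(n\log n\log(1/\varepsilon)+d/\varepsilon^2)$ queries suffice. The output is a permutation, possibly outside $\mathcal F$.
2. If the output must lie in $\mathcal F$, $|\mathcal F|\le n^k$ and $\varepsilon\ge n^{-1/2}$, then $O(n\log n\log(1/\varepsilon)+n\log(2k)/\varepsilon+k\log n/\varepsilon^2)$ queries suffice.
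3. For large $n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, both bounds are optimal up to constant factors in the worst case over classes. This holds for $1\le d\le n$ and for $2\le k\le n/\log_2 n$.
4. In the same range of $\varepsilon$, the first bound is optimal already for linear rankings in $\mathbb R^d$, for worst-case feature vectors and $3\le d\le n$.

## 1 Introduction

Finding a linear order that contradicts the fewest pairwise preferences is the problem of *Minimum Feedback Arc-Set in Tournaments*. It is NP-hard [7] and has a PTAS [15]. When each preference has to be bought, the question becomes how few of them determine a $(1+\varepsilon)$-approximate order.

Ailon [1] showed that $O(\varepsilon^{-6}n\log^5n)$ queries suffice. Ailon, Begleiter and Ezra [2] introduced *$\varepsilon$-smooth approximations* of relative regret, and their full paper [3] obtains $O(\varepsilon^{-3}n\log^5n)$ queries. A main advantage of their method is that it applies to restricted classes, such as rankings by a linear function of features. Restricting the class saves little, however. They report only a slight improvement in fixed dimension, and Proposition 5.3 below shows that a smooth approximation can cost $\Omega(n/\varepsilon^2)$ queries even in $\mathbb R^3$.

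We determine how much a restricted class can save in the worst case. For large $n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the number of queries needed for expected approximation ratio $1+\varepsilon$ is as follows.

| Output | Class | Worst-case query complexity |
|---|---|---|
| Any permutation | VC dimension at most $d$, $1\le d\le n$ | $\Theta\big(n\log n\log\frac1\varepsilon+\frac d{\varepsilon^2}\big)$ |
| A member of the class | Size at most $n^k$, $2\le k\le \frac n{\log_2n}$ | $\Theta\big(n\log n\log\frac1\varepsilon+\frac{n\log 2k}\varepsilon+\frac{k\log n}{\varepsilon^2}\big)$ |

This range of $\varepsilon$ covers the regime where $n/\varepsilon^2$ is subquadratic. The class of all permutations is the case $d=n-1$ of the first row. For constant $d$, the dependence on $1/\varepsilon$ drops from polynomial to logarithmic. The second row shows that staying inside the class can be much more expensive: for $k=2$ and $\varepsilon=n^{-1/2}$ it costs $\Theta(n^{3/2})$ queries, whereas $O(n\log^2n)$ suffice otherwise. Remark 4.3 gives high-probability versions of the upper bounds.

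The main new step is a repair lemma. A restricted class may force its best member to move many items for which the data give no support. Evaluating these moves accurately is expensive, so we undo them instead. The guaranteed gain from undoing them pays for not having measured them.

In general active learning, Hanneke [12] obtained a leading term proportional to the VC dimension and free of the disagreement coefficient. His additional term involves the star number, which can be of order $n^2$ for permutations, and his output need not be transitive. Erez et al. [11] obtain a similar split into $1/\varepsilon$ and $1/\varepsilon^2$ terms for sparse contextual bandits. Section 4 uses their principle that sparse rewards permit low-variance exploration, in a variant of Exp3 [9].

From [3] we take dyadic sampling around a pivot and the charging of an inversion to its more displaced endpoint. Karpinski and Schudy [14] confine each item of an unrestricted optimum to an interval around its position in a pivot. Lemma 3.5 is a local counterpart that applies to an arbitrary permutation, and its proof borrows the hole-filling idea from elliptic regularity [17]. Other related work treats running time together with queries [5], and feature-based ranking under stronger assumptions [13] or different feedback [8].

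## 2 A Structural Property: Repairable Approximations of Relative Regret Functions

Let $V$ be a set of $n\ge2$ items, and let $\Pi$ be the set of its permutations. An unknown tournament $h$ orients every pair, and a query reveals the orientation of one pair. Let $\mathbf d(\cdot,\cdot)$ count the pairs on which two orientations differ. For a known nonempty class $\mathcal F\subseteq\Pi$, put
$$\mathrm{OPT}_{\mathcal F}=\min_{\sigma\in\mathcal F}\mathbf d(\sigma,h).$$
The *VC dimension* of $\mathcal F$ is the largest size of a set of pairs on which $\mathcal F$ realizes every orientation. It is at most $n-1$, because such a set cannot contain a cycle.

A learner is *$\varepsilon$-competitive for $\mathcal F$* if, for every $h$, it returns $\hat\sigma\in\Pi$ with $\mathbb E\,\mathbf d(\hat\sigma,h)\le(1+\varepsilon)\mathrm{OPT}_{\mathcal F}$. It is *proper* if always $\hat\sigma\in\mathcal F$. Its query complexity is the maximum over $h$ of its expected number of queries. We assume $0<\varepsilon\le1/2$, and all implicit constants are absolute.

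We use two known results.

**Fact A** ([4, 6]). On every tournament, randomized QuickSort makes $O(n\log n)$ queries in expectation and returns $\pi$ with $\mathbb E\,\mathbf d(\pi,h)\le3\,\mathrm{OPT}_\Pi$.

**Fact B** (see [16, Section 8.3]). If $Z_1,\dots,Z_m$ are independent and $\mathcal A$ is a finite set family of VC dimension at most $d$, where $d\ge1$, then
$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{i}\big(\mathbf 1[Z_i\in A]-\Pr[Z_i\in A]\big)\Big|=O(\sqrt{dm}).$$
The standard proof, by symmetrization and chaining, does not need identical distributions.

Fix a *pivot* $\pi\in\Pi$, and name the items $1,\dots,n$ in its order. Write $uv$ for an unordered pair and $\sigma(v)$ for the position of $v$ in $\sigma$. Let $I(\sigma)$ be the set of pairs on which $\sigma$ differs from $\pi$. Let $B$ be the set of pairs on which $h$ differs from $\pi$, and let $b=|B|$. For a set $A$ of pairs, define
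$$\Delta_A(\sigma)=|I(\sigma)|-2|A\cap I(\sigma)|.$$
Adding a pair to $A$ lowers $\Delta_A(\sigma)$ by $0$ or $2$. The *relative regret* of [2] is $\Delta_B(\sigma)=\mathbf d(\sigma,h)-b$. An $\varepsilon$-smooth approximation estimates it within $\varepsilon|I(\sigma)|$ for every $\sigma\in\mathcal F$. We ask for something different.

**Definition 2.1.** Let $\xi\ge0$. A function $\widehat\Delta:\mathcal F\to\mathbb R$, together with a map $\Phi:\mathcal F\to\Pi$, is a *$\xi$-repairable approximation* if for all $\sigma\in\mathcal F$,
$$\Delta_B(\Phi(\sigma))-\xi\ \le\ \widehat\Delta(\sigma)\ \le\ \Delta_B(\sigma)+\xi .$$

So $\widehat\Delta$ may greatly underestimate the regret of $\sigma$, provided that $\Phi(\sigma)$ achieves the estimate.

**Algorithm 2.1.**

1. Compute a pivot $\pi$ by QuickSort.
2. Construct a repairable approximation $(\widehat\Delta,\Phi)$.
3. Return $\Phi(\sigma')$, where $\sigma'$ minimizes $\widehat\Delta$ over $\mathcal F$.

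**Theorem 2.2.** *If the approximation is $\xi$-repairable, the output has cost at most $\mathrm{OPT}_{\mathcal F}+2\xi$.*

*Proof.* For an optimal $\sigma^*\in\mathcal F$,
$$\Delta_B(\Phi(\sigma'))\le\widehat\Delta(\sigma')+\xi\le\widehat\Delta(\sigma^*)+\xi\le\Delta_B(\sigma^*)+2\xi.\qquad∎$$

## 3 Repairable Approximations for Ranking

**Theorem 3.1.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$, and fix any pivot. With $O(n\log n\log(1/\varepsilon)+d/\varepsilon^2)$ queries one can construct a $\xi$-repairable approximation, where the random variable $\xi\ge0$ satisfies $\mathbb E\,\xi=O(\varepsilon b)$. The queries depend on $\mathcal F$ only through $d$.*

Combining this with Theorem 2.2 and Fact A, and dividing $\varepsilon$ by a constant, gives our main upper bound.

**Corollary 3.2.** *Every such class has an $\varepsilon$-competitive learner with query complexity*
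$$O\big(n\log n\log(1/\varepsilon)+d/\varepsilon^2\big).$$
*Moreover, $\mathbb E\,(\mathbf d(\hat\sigma,h)-\mathrm{OPT}_{\mathcal F})_+\le\varepsilon\,\mathrm{OPT}_\Pi$.*

For a permutation $\sigma$, let $D_v=|\sigma(v)-v|$. Say that $u$ *reaches* $v$, written $u\to v$, if $0<|u-v|\le2D_u$. We use three elementary observations.

- Item $v$ lies in at least $D_v$ inversions. Hence $\sum_vD_v\le2|I(\sigma)|$, as in [10].
- If $uv\in I(\sigma)$, then $|u-v|\le D_u+D_v$, so one endpoint reaches the other.
- If $uv\in I(\sigma)$, then $|u-v|\le|I(\sigma)|$, because every item between $u$ and $v$ is inverted with one of them.

### 3.1 Locating the dense noise

For $v\in V$ and $s\in\{1,2,4,\dots\}$ with $s<n$, the *shell* $(v,s)$ consists of the pairs $uv$ with $s\le|u-v|<2s$. Let $b_{v,s}$ count its pairs in $B$, so that $\sum_{v,s}b_{v,s}=2b$.

To *probe* the shell, choose a uniform integer $j$ with $s\le|j|<2s$, and query $\{v,v+j\}$ if this pair exists. The probe is a *hit* if the pair lies in $B$. A hit has probability $b_{v,s}/(2s)$.

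Given nonnegative integers $r=(r_v)_{v\in V}$, call a set $A$ of pairs *$r$-sparse* if
$$\#\{u:\ uv\in A,\ |u-v|\le x\}\le r_v+x/40\qquad\text{for all }v\in V,\ x\ge0 .$$

**Lemma 3.3.** *With $O(n\log n\log(1/\varepsilon))$ queries one can compute $r$ with $\mathbb E\sum_vr_v\le640b$ and the following property. There is a random $r$-sparse set $B'\subseteq B$ that omits each pair of $B$ with probability at most $2\varepsilon$.*

*Proof.* Probe every shell $t=\lceil1280\ln(1/\varepsilon)\rceil$ times, and *flag* it if there are at least $t/320$ hits. Let $r_v$ be the sum of $2s$ over the flagged shells $(v,s)$. By Markov's inequality, a shell is flagged with probability at most $320\,b_{v,s}/(2s)$. This gives the bound on $\mathbb E\sum_v r_v$.

Call a shell *dense* if $b_{v,s}>s/80$. Its expected number of hits then exceeds $t/160$. By Chernoff's bound, it is unflagged with probability at most $e^{-t/1280}\le\varepsilon$. Obtain $B'$ from $B$ by deleting all pairs in dense unflagged shells. Each pair lies in two shells, so it is deleted with probability at most $2\varepsilon$.

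The pairs at $v$ of length at most $x$ lie in shells with $s\le x$. The flagged shells contain at most $r_v$ pairs. The others contain at most $\sum_{s\le x}s/80\le x/40$ pairs of $B'$. ∎

### 3.2 Repairing a permutation

**Lemma 3.4 (Repair).** *From $r$ alone one can compute a set $E$ of $O(\sum_vr_v)$ pairs, a function $\gamma:\Pi\to[0,\infty)$ and a map $\Phi:\Pi\to\Pi$ such that, for every $r$-sparse $A$ and every $\sigma\in\Pi$,*
$$\Delta_{A\cap E}(\sigma)-\gamma(\sigma)\le\Delta_A(\sigma),\tag{3.1}$$
$$\Delta_A(\Phi(\sigma))\le\Delta_A(\sigma)-\gamma(\sigma).\tag{3.2}$$

The repair sends a set $W$ of items back to their pivot positions. This removes inversions, but it may create new ones with items that stay displaced. We choose $W$ to balance the two effects. Given $\sigma$, define
$$c(W)=\#\{(u,v):u\notin W,\ v\in W,\ u\to v\},\qquad F(W)=\sum_{v\in W}(D_v-20r_v)-20\,c(W).$$
From now on $W$ is a maximizer of $F$, with ties broken by a fixed rule. The next lemma says that the items outside $W$ obey displacement bounds that do not depend on $\sigma$.

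**Lemma 3.5.** *There are numbers $\rho_v\ge0$, depending only on $r$, such that $\sum_v\rho_v=O(\sum_vr_v)$ and, for every $\sigma$, all $v\notin W$ satisfy $D_v\le\rho_v$.*

*Proof.* Put $\alpha=1/2240$ and $K=10^{11}$, and define
$$N(v)=\#\{u:0<|u-v|\le80r_u\},\qquad a(v)=\max_{w\in V}\big(KN(w)-\alpha|v-w|\big),\qquad\rho_v=40r_v+a(v).$$
The function $a$ is $\alpha$-Lipschitz, and $a\ge KN\ge0$.

*The sum.* Suppose $a(v)>0$, with the maximum attained at $w$, and put $m=N(w)$. Then $|v-w|\le Km/\alpha$. At least $m/2$ of the items $u$ counted by $N(w)$ have $|u-w|\ge m/4$. Each of them satisfies $m\le320r_u$, and so $|u-v|\le K'r_u$ with $K'=80+320K/\alpha$. Therefore
$$a(v)\le Km\le2K\,\#\{u:r_u\ge1,\ |u-v|\le K'r_u\}.$$
Summing over $v$ gives $\sum_va(v)\le2K(2K'+1)\sum_ur_u$.

*The displacements.* Let $S=\{v\notin W:D_v>40r_v\}$. It suffices to prove $D_v\le a(v)$ on $S$.

If $u\notin W\cup S$ reaches $v$, then $u$ is counted by $N(v)$. Also $D_v-20r_v\ge D_v/2$ on $S$. So for every $T\subseteq S$, the inequality $F(W\cup T)\le F(W)$ gives
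$$\sum_{v\in T}D_v\le40\sum_{v\in T}N(v)+40\,\#\{(u,v)\in(S\setminus T)\times T:u\to v\}.\tag{3.3}$$

Suppose that $D_v-a(v)$ has a positive maximum over $S$, attained at $v_0$. Put $D=D_{v_0}\ge1$ and $g(v)=D+\alpha|v-v_0|$. The Lipschitz property and the choice of $v_0$ give
$$KN(v)\le g(v)\quad(v\in V),\qquad D_v\le g(v)\quad(v\in S).$$
If $u\in S$ and $u\to v$, it follows that $g(v)\ge g(u)-2\alpha D_u\ge(1-2\alpha)g(u)$. Hence the weights $\omega_v=g(v)^{-3}$ satisfy
$$\omega_v\le(1+7\alpha)\,\omega_u\qquad\text{whenever }u\in S,\ u\to v.\tag{3.4}$$

Apply (3.3) to $T=\{v\in S:\omega_v>t\}$ and integrate over $t>0$. Write $M=\sum_{v\in S}\omega_vD_v$. An item $u$ reaches at most $4D_u$ items, so
$$M\le40\sum_{v\in S}\omega_vN(v)+40\sum_{\substack{u,v\in S\\u\to v}}(\omega_v-\omega_u)_+\le\frac{40}K\sum_{v\in V}g(v)^{-2}+1120\,\alpha M.$$
Here $1120\alpha=1/2$, and $\sum_vg(v)^{-2}\le D^{-2}+2/(\alpha D)\le3/(\alpha D)$. Thus $M\le240/(K\alpha D)$.

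Now let $m_0$ be the number of items of $S$ that reach $v_0$. Their distances from $v_0$ sum to at least $m_0^2/4$, so their displacements sum to at least $m_0^2/8$. By (3.4), each has weight at least $D^{-3}/2$. Hence $m_0^2/(16D^3)\le M$, which gives $m_0\le D\sqrt{3840/(K\alpha)}<D/100$.

Finally, (3.3) with $T=\{v_0\}$ yields $D\le40D/K+40m_0<D$, a contradiction. ∎

*Proof of Lemma 3.4.* Let
$$E=\{uv:|u-v|\le2\max(\rho_u,\rho_v)\},$$
so that $|E|\le4\sum_v\rho_v$. Given $\sigma$, put $\Sigma=\sum_{v\in W}D_v$ and $\gamma(\sigma)=\Sigma/4$. Give each $v\in W$ the key $v$, and each $v\notin W$ the key $\sigma(v)$. Let $\Phi(\sigma)$ sort the items by key, breaking ties by $\pi$.

Since $F(W)\ge F(\emptyset)=0$,
$$\sum_{v\in W}r_v+c(W)\le\Sigma/20 .$$
Let $P=\{uv:v\in W,\ v\to u\}$. Sparsity gives $|A\cap P|\le\sum_{v\in W}r_v+\Sigma/20$, and therefore
$$|A\cap P|+c(W)\le\Sigma/10.\tag{3.5}$$

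In an inversion outside $P$, the reaching endpoint is outside $W$. By Lemma 3.5, such an inversion lies in $E$. Hence
$$\Delta_{A\cap E}(\sigma)-\Delta_A(\sigma)\le2|A\cap P|\le\Sigma/5,$$
which proves (3.1).

For (3.2), note that $\sigma$ and $\Phi(\sigma)$ agree on pairs disjoint from $W$. Let $J$ and $J'$ be their respective sets of inversions that meet $W$. We have $|J|\ge\Sigma/2$. Every pair of $J\setminus P$ is counted by $c(W)$, so (3.5) gives $|A\cap J|\le\Sigma/10$.

The permutation $\Phi(\sigma)$ has no inversion inside $W$. If it inverts $u\notin W$ and $v\in W$, then $v$ lies between $u$ and $\sigma(u)$, so $u\to v$. Thus $|J'|\le c(W)\le\Sigma/20$. Altogether,
$$\Delta_A(\Phi(\sigma))-\Delta_A(\sigma)\le|J'|-|J|+2|A\cap J|\le\Big(\frac1{20}-\frac12+\frac15\Big)\Sigma=-\gamma(\sigma).\qquad∎$$

### 3.3 Proof of Theorem 3.1

Compute $r$ by Lemma 3.3, and then $E,\gamma,\Phi$ by Lemma 3.4. Put $\lambda=|B\setminus B'|$ and $U=\Delta_{B\cap E}-\gamma$. Both $B'$ and $B'\cap E$ are $r$-sparse. So (3.2) and (3.1) give, for every $\sigma$,
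$$\Delta_B(\Phi(\sigma))\le\Delta_{B'\cap E}(\Phi(\sigma))\le\Delta_{B'\cap E}(\sigma)-\gamma(\sigma)\le U(\sigma)+2\lambda,$$
$$U(\sigma)\le\Delta_{B'\cap E}(\sigma)-\gamma(\sigma)\le\Delta_{B'}(\sigma)\le\Delta_B(\sigma)+2\lambda.$$

The function $U$ depends on $h$ only through the pairs of $E$. If $E$ is empty, take $\widehat\Delta=U$. Otherwise query $m=\lceil d/\varepsilon^2\rceil$ independent uniform pairs $e_1,\dots,e_m$ of $E$, and set
$$\widehat\Delta(\sigma)=|I(\sigma)|-\gamma(\sigma)-\frac{2|E|}m\,\#\{i:e_i\in B\cap I(\sigma)\}.$$
The sets $B\cap I(\sigma)$, $\sigma\in\mathcal F$, form a family of VC dimension at most $d$. By Fact B, conditionally on $r$, the expectation of $\max_{\mathcal F}|\widehat\Delta-U|$ is $O(\varepsilon|E|)$.

The approximation is $\xi$-repairable for $\xi=2\lambda+\max_{\mathcal F}|\widehat\Delta-U|$. Since $\mathbb E\lambda\le2\varepsilon b$ and $\mathbb E|E|=O(b)$, we have $\mathbb E\,\xi=O(\varepsilon b)$. ∎

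## 4 Staying Inside the Class

A proper learner cannot use the repair map. It has to detect even a small density of disagreements along the moves that the class forces.

**Theorem 4.1.** *Let $|\mathcal F|\le n^k$ with $k\ge1$, and let $\varepsilon\ge n^{-1/2}$. Then $\mathcal F$ has a proper $\varepsilon$-competitive learner with query complexity*
$$O\Big(n\log n\log\frac1\varepsilon+\frac{n\log(2k)}\varepsilon+\frac{k\log n}{\varepsilon^2}\Big).$$

We first give an exponential-weights procedure. Define $\phi(q)=1/\ln(1+\varepsilon/q)$ for $q>0$, and $\phi(0)=0$. This function is increasing, and the inequality $\ln(1+x)\ge2x/(2+x)$ gives
$$\phi(q)\le q/\varepsilon+1/2.\tag{4.1}$$

**Lemma 4.2.** *Let $\ell,R>0$. Let $\mathcal G$ be a nonempty class of at most $e^\ell$ permutations, each with $|I(\sigma)|\le R$. Let $X$ be a known set of pairs, and put $A=B\cap X$. One can find $\hat\sigma\in\mathcal G$ with*
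$$\mathbb E\,\Delta_A(\hat\sigma)\le\min_{\sigma\in\mathcal G}\Delta_A(\sigma)+3\varepsilon R+\varepsilon b.$$
*The expected number of queries is at most $\frac\ell{\varepsilon R}\max_q\sum_{e\in X}\phi(q_e)$, where the maximum is over $q\in[0,1]^X$ with $\sum_eq_e\le R$.*

*Proof.* Choose an integer $T$ so large that $\eta=\ell/(\varepsilon RT)$ satisfies $\eta\le\varepsilon/R$ and $\eta|X|\phi(1)\le1$. Give each member of $\mathcal G$ weight $1$, and perform $T$ rounds of the following steps.

1. Let $\mu$ be the normalized weights, and put $q_e=\mu\{\sigma:e\in I(\sigma)\}$.
2. Query at most one pair, choosing $e\in X$ with probability $\eta\phi(q_e)$.
3. If the queried pair $e$ lies in $B$ (a hit), multiply the weight of every $\sigma$ with $e\in I(\sigma)$ by $1+\varepsilon/q_e$.
4. Multiply the weight of every $\sigma$ by $e^{-\eta|I(\sigma)|/2}$.

Return a draw from the distribution $\mu$ of a uniformly random round. The query bound holds because $\sum_eq_e\le R$ in each round.

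By the definition of $\phi$, the logarithm of the weight of $\sigma$ changes in each round by exactly $-\eta\Delta_A(\sigma)/2$ in expectation. The total weight is multiplied by at most
$$\mathbb E_\mu e^{-\eta|I(\sigma)|/2}+\varepsilon\mathbf 1_{\rm hit}\le1-\tfrac\eta2\,\mathbb E_\mu|I(\sigma)|+\tfrac{\eta^2R^2}8+\varepsilon\mathbf 1_{\rm hit}.$$
By (4.1), $\varepsilon\Pr[\text{hit}]\le\eta\,\mathbb E_\mu|A\cap I(\sigma)|+\eta\varepsilon b/2$. So the logarithm of the total weight changes in expectation by at most
$$-\tfrac\eta2\,\mathbb E_\mu\Delta_A+\tfrac{\eta\varepsilon b}2+\tfrac{\eta^2R^2}8.$$
This logarithm starts at no more than $\ell$, and it always dominates the logarithm of each individual weight. Summing over the rounds gives, for every $\sigma\in\mathcal G$,
$$\mathbb E\,\Delta_A(\hat\sigma)\le\Delta_A(\sigma)+\frac{2\ell}{\eta T}+\varepsilon b+\frac{\eta R^2}4\le\Delta_A(\sigma)+3\varepsilon R+\varepsilon b.\qquad∎$$

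*Proof of Theorem 4.1.* We obtain expected excess cost $O(\varepsilon)\mathrm{OPT}_{\mathcal F}$ whenever $\varepsilon\ge n^{-2/3}$. Rescaling $\varepsilon$ then proves the theorem for large $n$; for bounded $n$, query every pair. Compute the pivot by QuickSort and condition on it.

*Step 1: bound the search radius.* Compute $r$ by Lemma 3.3. Let $\sigma^*\in\mathcal F$ be optimal, and write $I^*=I(\sigma^*)$. Let $\sigma_0\in\mathcal F$ minimize $|I(\sigma)|$, and put $i_0=|I(\sigma_0)|$. Then $i_0\le|I^*|\le b+\mathrm{OPT}_{\mathcal F}$. Set
$$R_0=2i_0+4\sum_vr_v,\qquad\mathcal G=\{\sigma\in\mathcal F:|I(\sigma)|\le R_0\}.$$

Since $\Delta_B(\sigma^*)\le\Delta_B(\sigma_0)\le i_0$, we have $|I^*|\le i_0+2|B\cap I^*|$. Charging each inversion of $\sigma^*$ to a reaching endpoint gives
$$|B'\cap I^*|\le\sum_v(r_v+D_v/20)\le\sum_vr_v+|I^*|/10.$$
By Markov's inequality, $|(B\setminus B')\cap I^*|\le|I^*|/10$ except with probability $20\varepsilon$. When this holds, $|I^*|\le i_0+2\sum_vr_v+\frac25|I^*|$, and so $\sigma^*\in\mathcal G$.

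Let $\sigma_1=\sigma^*$ if $\sigma^*\in\mathcal G$, and $\sigma_1=\sigma_0$ otherwise. The cost of $\sigma_0$ is at most $b+i_0\le2b+\mathrm{OPT}_{\mathcal F}$. Hence
$$\mathbb E\,\mathbf d(\sigma_1,h)\le\mathrm{OPT}_{\mathcal F}+40\varepsilon b.\tag{4.2}$$
If $R_0=0$, return the only member of $\mathcal G$, which is $\sigma_1$. Assume from now on that $R_0>0$.

*Step 2: screen the long pairs.* Let $Z$ be the set of pairs of length at most $R_0/k^2$, so that $|Z|\le nR_0/k^2$. Probe each shell with $R_0/(2k^2)<s\le R_0$ another $\lceil1/\varepsilon\rceil$ times. This takes $O(n\log(2k)/\varepsilon)$ queries. Let $Y$ be the union of the shells that produce a hit, and put $X=Y\cup Z$. Conditionally on Step 1,
$$\mathbb E|Y|\le\sum_{v,s}2s\cdot\lceil1/\varepsilon\rceil\frac{b_{v,s}}{2s}\le\frac{4b}\varepsilon.$$

Every inversion of $\sigma_1$ outside $Z$ lies in a probed shell $(v,s)$ with $s\le2D_v$, where displacements now refer to $\sigma_1$. The expected number of pairs of $B$ that such a shell leaves outside $Y$ is at most $b_{v,s}\,e^{-b_{v,s}/(2\varepsilon s)}\le\varepsilon s$. Therefore, still conditionally on Step 1,
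$$\mathbb E\,|(B\cap I(\sigma_1))\setminus X|\le4\varepsilon\sum_vD_v\le8\varepsilon R_0.\tag{4.3}$$

*Step 3: run Lemma 4.2* with $\ell=k\ln n$ and $R=R_0+\varepsilon|Y|$. We have $\mathbb ER=O(b+\mathrm{OPT}_{\mathcal F})$ and $\Delta_B\le\Delta_{B\cap X}$. So (4.2), (4.3) and the lemma bound the expected excess cost by $O(\varepsilon)(b+\mathrm{OPT}_{\mathcal F})$. Averaging over the pivot gives $O(\varepsilon)\mathrm{OPT}_{\mathcal F}$.

It remains to count the queries of Step 3. We claim that
$$\sum_{e\in X}\phi(q_e)=O(R/\varepsilon+nR/\ell).$$
If $k\ge\ln n$, this follows from (4.1), $|Y|\le R/\varepsilon$ and $|Z|\le nR/\ell$.

Suppose $k<\ln n$. A pair of $Z$ with $q_e\le n^{-3/4}$ has $\phi(q_e)\le12/\ln n$, so these pairs contribute $O(nR/\ell)$. At most $Rn^{3/4}=O(nR/\ell)$ other pairs lie in $Z$. Applying (4.1) to them and to $Y$ proves the claim.

Step 3 therefore uses $O(\ell/\varepsilon^2+n/\varepsilon)$ queries in expectation. ∎

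**Remark 4.3 (High probability).** Both learners satisfy $\mathbb E(\mathbf d(\hat\sigma,h)-\mathrm{OPT}_{\mathcal F})_+\le\varepsilon\,\mathrm{OPT}_{\mathcal F}$. Let $\varepsilon\le1/4$ and $0<\delta\le1/2$. Run either learner $p=\lceil\log_2(2/\delta)\rceil$ times, obtaining $\tau_1,\dots,\tau_p$. With probability at least $1-\delta/2$, the best output $\tau_{j}$ costs at most $(1+2\varepsilon)\mathrm{OPT}_{\mathcal F}$.

By sampling the pairs on which two outputs differ, estimate all the ratios
$$\theta_{ii'}=\frac{\mathbf d(\tau_i,h)-\mathbf d(\tau_{i'},h)}{\mathbf d(\tau_i,\tau_{i'})}\qquad(\text{with }0/0=0)$$
within $\varepsilon$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log^3(1/\delta))$ queries achieve this with probability $1-\delta/2$. Return the $\tau_i$ that minimizes $\max_{i'}\hat\theta_{ii'}$.

This maximum is at most $\varepsilon$ for $\tau_j$, so $\theta_{ij}\le2\varepsilon$. The triangle inequality then gives $\mathbf d(\tau_i,h)\le\frac{1+2\varepsilon}{1-2\varepsilon}\mathbf d(\tau_j,h)$. Thus the ratio is $1+O(\varepsilon)$ with probability at least $1-\delta$.

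## 5 Matching Lower Bounds

In this section $n$ is sufficiently large, and $n^{-1/2}\le\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$. The sets $I(\sigma)$ and $B$ are taken relative to the identity permutation.

Let $\sigma_{v,s}$ move item $v$ later by $s$ places, so that $I(\sigma_{v,s})=\{vu:v<u\le v+s\}$. Let $\mathcal M$ consist of these permutations and the identity. Any two of their inversion sets are nested or disjoint, so $\mathcal M$ has VC dimension one. Also $|\mathcal M|\le n^2$.

**Theorem 5.1.**

*(a) Every $\varepsilon$-competitive learner for $\mathcal M$ needs $\Omega(n\log n\log(1/\varepsilon))$ queries.*

*(b) For each integer $1\le p\le n/2$, there is a class $\mathcal B_p$ of size $2^p$ for which every $\varepsilon$-competitive learner needs $\Omega(p/\varepsilon^2)$ queries.*

*(c) For each $2\le k\le n$, there is a class of size at most $n^k$ for which every proper $\varepsilon$-competitive learner needs $\Omega(n\log(2k)/\varepsilon)$ queries.*

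**Corollary 5.2.** *In the worst case over classes, Corollary 3.2 is optimal up to a constant factor for $1\le d\le n$, and so is Theorem 4.1 for $2\le k\le n/\log_2n$.*

*Proof.* In each bound, take the class that matches the largest term. In (b), use $p=\max\{1,\lfloor d/2\rfloor\}$ for the first bound and $p=\lfloor\frac12k\log_2n\rfloor$ for the second. ∎

We will use the usual Assouad argument in the following form. Let $z\in\{\pm1\}^p$ be uniform, and let the orientations be independent given $z$. Let $H_1,\dots,H_p$ be disjoint sets of pairs. Each pair of $H_i$ takes a designated orientation with probability $\frac12+\beta z_i$, where $0<\beta\le\frac14$. The laws of the other pairs do not depend on $z$. If an algorithm makes $Q$ queries in expectation and outputs $y\in[-1,1]^p$, then
$$\sum_i\mathbb E\,z_iy_i\le4\beta\sqrt{pQ}.\tag{5.1}$$
Indeed, let $Q_i$ count the queries in $H_i$. The expectation $\mathbb E z_iy_i$ is at most the total variation distance between the transcripts given $z_i=1$ and given $z_i=-1$. By the chain rule and convexity, their Kullback–Leibler divergence is at most $16\beta^2\,\mathbb E[Q_i\mid z_i=1]\le32\beta^2\,\mathbb EQ_i$. Pinsker's inequality and Cauchy–Schwarz give (5.1).

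*Proof of Theorem 5.1(a).* First suppose that every pair of $B$ has the form $vu$ with $u>v$, for a single $v$. We show that no permutation $\tau$ beats the best member of $\mathcal M$.

If $\tau$ inverts no pair of $B$, the identity is at least as good. Otherwise let $u$ be largest with $vu\in B\cap I(\tau)$. For every $w$ with $v<w<u$ and $vw\notin B$, one of $vw$ and $wu$ is an inversion of $\tau$ outside $B$. Hence $\Delta_B(\tau)\ge\Delta_B(\sigma_{v,u-v})$. On these inputs, then, the excess cost of any output is nonnegative.

When $B=\emptyset$, the learner must return the identity almost surely. For $v\le n/2$ and $s$ a power of $4$ in $[\sqrt n,n/2]$, consider the block
$$H=\{vu:v+s/4<u\le v+s\}.$$
These $\Omega(n\log n)$ blocks are disjoint. Put $q=\frac14\log_2(1/\varepsilon)$, which is at most $s/24$. Let $p_H$ be the probability that the learner queries at most $q$ pairs of $H$ when $B=\emptyset$.

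Now form $B$ by including each pair of $H$ independently with probability $3/4$. Then $\mathrm{OPT}_{\mathcal M}\le s$. Fix random coins for which the run on $B=\emptyset$ queries at most $q$ pairs of $H$. With probability at least $4^{-q}=\sqrt\varepsilon$, the random $B$ avoids those pairs, and the learner again returns the identity. Conditionally on this event, comparison with $\sigma_{v,s}$ shows that the expected excess cost is at least
$$\mathbb E(2|B|-s)\ge\tfrac32\big(\tfrac{3s}4-q\big)-s\ge s/16.$$
Hence $p_H\sqrt\varepsilon\,s/16\le\varepsilon s$, and so $p_H\le1/2$. On the input $B=\emptyset$, every block therefore receives at least $q/2$ queries in expectation. ∎

*Proof of Theorem 5.1(b).* Take disjoint groups $G_1,\dots,G_p$ of $\lfloor n/(2p)\rfloor$ items each, and let $G_0$ hold the remaining items. For each $z\in\{\pm1\}^p$, fix a permutation $\sigma_z$ that puts $G_i$ before $G_0$ if $z_i=1$, and after $G_0$ otherwise. These form $\mathcal B_p$. Put $L=|G_1||G_0|$, so that $pL\ge n^2/8$.

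Choose $z$ uniformly, and put $\beta=C\varepsilon$ for a large constant $C$. Independently, let each item of $G_i$ beat each item of $G_0$ with probability $\frac12+\beta z_i$. Orient all other pairs uniformly. For a fixed $\tau\in\Pi$,
$$\mathbb E[\mathbf d(\tau,h)\mid z]=\tfrac12\tbinom n2-\beta L\sum_iz_iy_i(\tau).$$
Here $y_i(\tau)$ is the average over $G_i\times G_0$ of the sign that equals $+1$ when $\tau$ puts the item of $G_i$ first.

Apply Fact B to the $\binom n2$ random arcs and the family of all permutations, viewed as sets of arcs. It shows that the maximum over $\tau$ of the deviation from this mean has expectation $O(n^{3/2})$, which is $O(\varepsilon n^2)$. Also,
$$\mathbb E\,\mathrm{OPT}_{\mathcal B_p}\le\tfrac12\tbinom n2-\beta Lp\le n^2/4.$$
So the output of an $\varepsilon$-competitive learner satisfies
$$\beta L\sum_i\big(1-\mathbb E\,z_iy_i(\hat\sigma)\big)=O(\varepsilon n^2).$$
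For large $C$ this forces $\sum_i\mathbb E\,z_iy_i(\hat\sigma)\ge p/2$, and (5.1) gives $Q=\Omega(p/\varepsilon^2)$. ∎

*Proof of Theorem 5.1(c).* Put $J=\lfloor\log_2\min(k,n^{1/5})\rfloor$, so that $J=\Omega(\log 2k)$. Let $s$ be the largest power of two not exceeding $n/2$. For each $0\le j<J$, divide $\{1,\dots,s\}$ into $2^j$ equal intervals. This produces $M\le\min(k,n^{1/5})$ intervals $G$, with $|G|\ge n^{4/5}/4$ and $\sum_G|G|=Js$.

A *selection* chooses distinct items $v_G\in G$, one for each interval. Its permutation sorts the items by key, where $v_G$ has key $v_G+|G|+\frac12$ and an unselected item $u$ has key $u$. Ties are broken by the identity. Let $\mathcal F$ consist of these permutations, so that $|\mathcal F|\le n^k$.

Apart from pairs of two selected items, the inversions of such a permutation $\sigma$ are the $Js$ pairs of
$$I^\circ(\sigma)=\bigcup_G\{v_Gu:v_G<u\le v_G+|G|\}.$$
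Consequently,
$$\big|\Delta_B(\sigma)-Js+2|B\cap I^\circ(\sigma)|\big|\le M^2.\tag{5.2}$$

For $v\in G$, define the block $H_{G,v}=\{vu:v+|G|/2<u\le v+|G|\}$. All these blocks are disjoint. Independently for each $G$, choose $v_G^*\in G$ uniformly, and form $B_G$ by including each pair of $H_{G,v_G^*}$ independently with probability $\beta=4\varepsilon$. Let $B=\bigcup_GB_G$.

The items $v_G^*$ are distinct with probability $1-O(M^2n^{-4/5})=1-o(1)$. In that case they form a selection with $B\subseteq I^\circ$. Hence
$$\mathbb E\max_{\sigma\in\mathcal F}|B\cap I^\circ(\sigma)|\ge(1-o(1))\,\beta Js/2.\tag{5.3}$$

Let $Q_G$ count the learner's queries in the blocks of $G$, and let $Q$ be its expected total number of queries. Let $p_G$ be the probability that its output selects $v_G^*$, for any interval. Compare the true run with a reference run that uses the same coins on the input $B\setminus B_G$. The reference run is independent of $(v_G^*,B_G)$, so it selects $v_G^*$ with probability at most $M/|G|=o(1)$.

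Each pair in the blocks of $G$ lies in $B_G$ with probability $\beta/|G|$. So with probability at least $7/8$, the first $\lfloor|G|/(8\beta)\rfloor$ reference queries in these blocks all miss $B_G$. When they do, either the two runs coincide or $Q_G>|G|/(8\beta)$. Thus
$$p_G\le\tfrac18+o(1)+8\beta\,\mathbb EQ_G/|G|.$$

The set $I^\circ(\hat\sigma)$ meets $B_G$ only if $v_G^*$ is selected. The size of $B_G$ has mean $\beta|G|/2$ and standard deviation $o(\beta|G|)$, because $\beta|G|\ge n^{3/10}$. Summing over $G$,
$$\mathbb E|B\cap I^\circ(\hat\sigma)|\le\big(\tfrac18+o(1)\big)\beta Js/2+4\beta^2Q.$$
Combine this with (5.2), (5.3) and $M^2=o(\beta s)$. The expected excess cost is at least $\frac34\beta Js-8\beta^2Q$.

On the other hand, $\mathbb E\,\mathrm{OPT}_{\mathcal F}\le2Js$, so the permitted excess is at most $\beta Js/2$. Therefore $Q\ge Js/(32\beta)$, which is $\Omega(n\log(2k)/\varepsilon)$. ∎

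The same tools show that smooth approximations cannot give Corollary 3.2.

**Proposition 5.3.** *Constructing an $\varepsilon$-smooth approximation on $\mathcal M$, with the identity as pivot and success probability at least $2/3$, requires $\Omega(n/\varepsilon^2)$ queries.*

*Proof.* Let $s=\lfloor n/2\rfloor$ and $\beta=10\varepsilon$, and choose uniform signs $z_1,\dots,z_s$. For each $v\le s$, put the pairs of $I(\sigma_{v,s})$ in $B$ independently with probability $\frac12+\beta z_v$. Given $z$, the value $\Delta_B(\sigma_{v,s})$ has mean $-2\beta sz_v$ and variance at most $s$. Since $\beta s\ge6\sqrt s$, it lies within $\beta s$ of its mean with probability at least $35/36$.

An estimate with error at most $\varepsilon s$ then has sign $-z_v$. So each $z_v$ can be guessed correctly with probability at least $23/36$, and (5.1) gives the bound. ∎

## 6 The Geometric Version

Give the items distinct feature vectors $x_u\in\mathbb R^d$. The *linear class* consists of the permutations that sort the items by decreasing $\langle w,x_u\rangle$, over all $w$ that produce no ties. Each comparison is the sign of a linear function of $w$. So this class has VC dimension at most $d$, and counting the cells of the hyperplane arrangement shows that it has at most $n^{2d}$ members.

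**Corollary 6.1.** *Let $n$ be large, $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $3\le d\le n$. In the worst case over feature vectors, the query complexity of $\varepsilon$-competitive learning for a linear class in $\mathbb R^d$ is*
$$\Theta\big(n\log n\log(1/\varepsilon)+d/\varepsilon^2\big).$$
*For fixed $d$ this is $\Theta(n\log n\log(1/\varepsilon))$. For fixed $d$, a weight vector with the same guarantee can be found with $O(n\log n\log(1/\varepsilon)+n/\varepsilon)$ queries.*

*Proof.* The upper bounds are Corollary 3.2 and Theorem 4.1 with $k=2d$. A learner that is competitive for a class is competitive for each of its subclasses. For the lower bound it therefore suffices to embed $\mathcal M$ and $\mathcal B_{\lfloor d/2\rfloor}$ in linear classes.

For $\mathcal M$, put $\Lambda=2n^2$ and $x_u=\Lambda^{-u}(1,u,u^2)$. For every $v$ and $0<\theta\le1$, some $w$ gives item $u$ the score $\Lambda^{-u}((u-v)^2+\theta)$. The items other than $v$ are then in their natural order. At $\theta=1$ we obtain the identity, and as $\theta$ decreases to $0$, item $v$ passes the later items one at a time. So $\mathcal M$ is contained in a linear class in $\mathbb R^3$.

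For $\mathcal B_p$, let $e_1,\dots,e_p$ be the standard basis. Put $x_u=(1+u/n)e_i$ for $u\in G_i$ with $i\ge1$, and $x_u=\frac u{2n}e_1$ for $u\in G_0$. The vector $w=z$ produces no ties and induces a valid choice of $\sigma_z$. ∎

The classes in Theorem 5.1(c) are not linear classes by construction, and we leave open the exact complexity of proper learning for linear classes. We also leave open whether our query bounds can be attained in polynomial time, or for the hinge-loss relaxation considered in [2].

## References

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR* 13, 2012.

[2] N. Ailon, R. Begleiter and E. Ezra. Selective sampling with almost optimal guarantees for learning to rank from pairwise preferences. Workshop paper, 2011.

[3] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR* 15, 2014. arXiv:1110.2136.

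[4] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55(5), 2008.

[5] N. Ailon and Z. Karnin. A note on: No need to choose: how to get both a PTAS and sublinear query complexity. arXiv:1204.6588, 2012.

[6] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008. arXiv:0710.2889.

[7] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics* 20, 2006.

[8] N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.

[10] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39, 1977.

[11] L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.

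[12] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[13] K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. *NIPS*, 2011.

[14] M. Karpinski and W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. arXiv:1006.4396, 2010.

[15] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *STOC*, 2007.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* 5, 1971.
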